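\documentclass[12pt, a4paper]{article}

\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\ind}{\mathbf 1}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Estimating odds and log odds from an unknown Markov chain with guaranteed accuracy and optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary odds and log odds of an event are estimated from one trajectory of an unknown, irreducible Markov chain on a given finite set. Sequential estimators are constructed that are exactly unbiased and have variance at most $\eps^2$ (relative variance, for the odds) for every transition matrix and initial state. Neither reversibility nor a bound on the mixing time is required. For the log odds, the least average sample size compatible with this accuracy guarantee is determined for each individual chain, up to absolute constants. It is $\sigma^2/\eps^2+b/\eps+\tcov$, where $\sigma^2$ is the asymptotic variance, $b$ is the span of the solution of Poisson's equation and $\tcov$ is the cover time. A single estimator attains this for all chains, and its leading term equals Wolfowitz's bound.
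\end{abstract}

\section{Introduction}
\label{part: intro}

Let $X_0,X_1,\ldots$ be a Markov chain on a known finite set $S$, with an unknown irreducible transition matrix $P$ and stationary distribution $\pi$. The chain may be periodic or non-reversible, and its initial state is arbitrary. The set $S$ is split into two non-empty parts $A$ and $B$, which represent success and failure. With $p=\pi(A)$ and $q=\pi(B)$, the parameters of interest are the \emph{odds} $\gamma=p/q$ and the \emph{log odds} $\phi=\log\gamma$.

A sequential estimator observes $X_0,\ldots,X_N$, where $N$ is a stopping time, and returns a real number $\hat\phi$ or $\hat\gamma$. It may use independent randomization. It will be said to \emph{guarantee accuracy $\eps$} if, for every irreducible $P$ and every initial state $x$, the time $N$ is almost surely finite and
\begin{equation}
\label{eq: guarantee}
\E_x[(\hat\phi-\phi)^2]\le\eps^2, \qquad\text{respectively}\qquad \E_x[(\hat\gamma/\gamma-1)^2]\le\eps^2 .
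\end{equation}

For independent, identically distributed (i.i.d.) Bernoulli observations, \citet{Mendo24} obtained unbiased estimators that satisfy \eqref{eq: guarantee} for all $p$, with average sample size close to the bound of \citet{Wolfowitz47}. He raised the case of Markov dependence, noting that it would bias those estimators and alter their variance. Dependence also creates a new obstacle. A trajectory can look stable for a long time although most of the stationary mass lies in states that have not yet been seen.

The present work shows that unbiasedness and guaranteed accuracy can be retained for all finite irreducible chains, and determines their cost. Three quantities, defined at the end of this section, are involved: the asymptotic variance $\sigma^2$, the span $b$ of the solution of Poisson's equation, and the cover time $\tcov$. Theorem~\ref{theo: upper} gives unbiased estimators that guarantee accuracy $\eps$ with
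\begin{equation}
\label{eq: upper}
\E_x[N]\le\frac{\sigma^2}{\eps^2}+C\left(\frac{b+\sigma\sqrt{\tcov}}{\eps}+\tcov\right).
\end{equation}
Theorem~\ref{theo: lower} shows that every estimator of $\phi$ that guarantees accuracy $\eps\le1/8$, biased or not, satisfies
\begin{equation}
\label{eq: lower}
\max_x\E_x[N]\ge c\left(\frac{\sigma^2}{\eps^2}+\frac b\eps+\tcov\right)
\end{equation}
\emph{for every} irreducible $P$, and that the coefficient $1$ in \eqref{eq: upper} is best possible for unbiased estimators. The constants $C,c>0$ are absolute; in particular, they do not depend on the number of states. Since $2\sigma\sqrt{\tcov}/\eps\le\sigma^2/\eps^2+\tcov$, the two bounds match. For the odds, the lower bound is proved with the maximum hitting time in place of $\tcov$.

No earlier estimator with these properties, and no such characterization, seem to be available. \citet{Mendo25,Mendo26} extends guaranteed accuracy to two populations, still with independent observations. For dependent data, the stopping rules of \citet{Glynn92}, \citet{Jones06} and \citet{Blanchet26} are justified as $\eps\to0$ for a fixed process. \citet{Hsu19} obtain fully empirical, finite-sample confidence intervals for the stationary probabilities of a reversible chain, together with a stopping rule. Their widths are governed by a perturbation bound rather than by the asymptotic variance. \citet{Bressan18} estimate a stationary probability of a reversible chain with small relative error, given its mixing time and access to its transition probabilities. \citet{Jerison26} derives data-dependent confidence bands for regenerative chains, and \citet{Sethi26} give asymptotically optimal sequential tests for Markov data. The unbiased estimators of stationary means of \citet{Glynn14} and \citet{Jacob20} rely on couplings, which require control of the transition mechanism.

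Closest in setting is the work on exact sampling by passive observation of an unknown chain \citep{Asmussen92,Lovasz95,Propp98}. The method of Propp and Wilson yields a sample from $\pi$ in average time of order $\tcov$. Feeding such samples to Mendo's estimators gives unbiasedness and \eqref{eq: guarantee}, at a cost of order $\tcov/(pq\eps^2)$. In \eqref{eq: lower} the cover time is instead an additive term.

The construction borrows several ideas. The trajectory is cut into i.i.d.\ cycles, as in regenerative simulation \citep{Crane74}. Observed covering times are used to set a time scale by \citet{Propp98}, and excursions of partial sums are used as a measure of dispersion by \citet{Schruben83}. The sequence of a rough pilot, a variance estimate and a main sample follows \citet{Dagum00}, who treat bounded i.i.d.\ variables. Bias is removed by the randomized multilevel method of \citet{Rhee15}, in the form given by \citet{Blanchet15}. Multistage procedures normally need prior information, such as a bound on the range or on the kurtosis \citep{Hickernell13}. The main new ingredient, Proposition~\ref{prop: range}, removes this need: if each cycle covers the state space a fixed number of times, the relevant positive and negative moments obey bounds that hold for all chains.

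Some notation and elementary facts are collected here. The symbols $C$, $c$ denote positive absolute constants and $C_k$ a constant that depends only on $k$; their values may change between occurrences. The $L^k$ norm is $\|\cdot\|_k$, and $\spn f=\max f-\min f$. With $\tau_y=\min\{j\ge0: X_j=y\}$, let
\[
\thit=\max_{x,y}\E_x[\tau_y],\qquad \tcov=\max_x\E_x\Bigl[\max_y\tau_y\Bigr],
\]
so that $1\le\thit\le\tcov$. For $f:S\to\mathbb R$, let $h_f$ solve Poisson's equation $h_f-Ph_f=f-\pi(f)$. This determines $h_f$ up to an additive constant. For any stopping time $T$ with finite mean, optional stopping gives
\begin{equation}
\label{eq: Dynkin}
\E_x\Bigl[\sum_{j<T}f(X_j)\Bigr]=\pi(f)\E_x[T]+h_f(x)-\E_x[h_f(X_T)].
\end{equation}
Applying this first to $\tau_y$ and then to a general $T$ shows that, for $f\ge0$,
\begin{equation}
\label{eq: nonneg}
\spn h_f\le\pi(f)\,\thit,\qquad \E_x\Bigl[\sum_{j<T}f(X_j)\Bigr]\le\pi(f)(\E_x[T]+\thit).
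\end{equation}
Let $g=\ind_A/p-\ind_B/q$, which has $\pi(g)=0$, and let $h=h_g$. Define
\begin{gather*}
\xi(x,y)=h(y)-Ph(x),\qquad w(x)=\sum_yP(x,y)\xi(x,y)^2,\\
\sigma^2=\pi(w),\qquad b=\spn h .
\end{gather*}
Then $|\xi|\le b$, the process $M_n=\sum_{j<n}\xi(X_j,X_{j+1})$ is a martingale, and
\begin{equation}
\label{eq: decomposition}
\sum_{j<n}g(X_j)=M_n+h(X_0)-h(X_n).
\end{equation}
Thus $\sigma^2$ is the variance in the central limit theorem for the empirical log odds. Lastly, Rosenthal's inequality \citep[theorem~2.12]{Hall80} states that martingale differences $Y_j$ satisfy, for $k\ge2$,
\begin{equation}
\label{eq: Rosenthal}
\E\Bigl|\sum_jY_j\Bigr|^k\le C_k\E\Bigl[\Bigl(\sum_j\E[Y_j^2\mid\mathcal F_{j-1}]\Bigr)^{k/2}\Bigr]+C_k\sum_j\E|Y_j|^k .
\end{equation}
In particular, the average of $n$ centred i.i.d.\ variables $Y_j$ has $L^k$ norm at most $C_k\|Y_1\|_k/\sqrt n$.

\section{Sampling by tours}
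\label{part: tours}

Inverse binomial sampling waits for a prescribed number of successes. The scheme used here waits until the whole state space has been covered a prescribed number of times.

Let $\kappa(i)$ be the least $j$ such that $\{X_i,\ldots,X_{j-1}\}=S$. This is a non-decreasing function of $i$. The segment from $i$ to $\kappa(i)$ will be called a \emph{sweep}. Denote the observed initial state by $o$, and set $\kappa_0=0$, $\kappa_j=\kappa(\kappa_{j-1})$ and
\[
T=\min\{j\ge\kappa_{40}:X_j=o\}.
\]
The segment from $0$ to $T$, made of forty sweeps and a return to $o$, is a \emph{tour}. (The number forty merely provides enough negative moments.) Repeating the construction divides the trajectory into i.i.d.\ tours. In this section and the next, $\E$ means $\E_o$. Since $T<\kappa_{41}$, the mean length $t=\E[T]$ satisfies
\begin{equation}
\label{eq: t}
t\le41(\tcov+1)\le82\,\tcov .
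\end{equation}
By \eqref{eq: Dynkin}, $\E[\sum_{j<T}f(X_j)]=t\pi(f)$ for every $f$.

For $f:S\to\mathbb R$, consider the range of its partial sums between times $i$ and $j$,
\[
R_f[i,j]=\max_{i\le k\le l\le j}\Bigl|\sum_{n=k}^{l-1}f(X_n)\Bigr| .
\]
The range cannot decrease when the interval is enlarged, and it is subadditive when intervals are concatenated. Let
\[
R(f)=R_f[0,T],\qquad D(f)=\max_x\E_x\bigl[R_f[0,\kappa(0)]\bigr].
\]
A sweep contains every state, so its range is at least $\|f\|_\infty$. Hence $D$ is a norm, and $D(f)\ge\|f\|_\infty$. The next result shows that the observable quantity $R(f)$ has the order of magnitude of the unknown $D(f)$, whatever the chain.

\begin{proposition}
\label{prop: range}
For $f\not\equiv0$ and $k\ge1$,
\begin{gather}
\label{eq: range mean}
D(f)\le\E[R(f)]\le41D(f),\\
\label{eq: range moments}
\|R(f)\|_k\le C_kD(f),\qquad \|1/R(f)\|_{18}\le C/D(f).
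\end{gather}
\end{proposition}

\begin{proof}
Write $D=D(f)$ and $Z=R_f[0,\kappa(0)]$. Given $a>0$, let $\zeta$ be the first $j$ with $R_f[0,j]>a$. The event $\{Z>a\}=\{\zeta\le\kappa(0)\}$ is determined at the stopping time $\zeta$. On this event $R_f[0,\zeta]\le a+\|f\|_\infty$ and $\kappa(0)\le\kappa(\zeta)$. Therefore
\begin{equation}
\label{eq: restart}
Z\le a+\|f\|_\infty+\ind_{\{Z>a\}}R_f[\zeta,\kappa(\zeta)].
\end{equation}

Take $a=2D$. Markov's inequality and the strong Markov property give
\[
\Pr\nolimits_x[Z>3D+r]\le\tfrac12\max_y\Pr\nolimits_y[Z>r],\qquad r\ge0.
\]
Thus $\Pr_x[Z>3jD]\le2^{-j}$ for all $x$ and $j\in\mathbb N$. As $R(f)$ is at most the sum of the ranges of $41$ sweeps, the upper bounds on $\E[R(f)]$ and $\|R(f)\|_k$ follow.

For the remaining bounds, let $x^*$ attain the maximum that defines $D$. Taking expectations from $x^*$ in \eqref{eq: restart} yields $D\le a+\|f\|_\infty+D\Pr_{x^*}[Z>a]$. The event $\{Z\le a\}$ is empty if $a<\|f\|_\infty$, so in all cases
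\begin{equation}
\label{eq: small ball}
\Pr\nolimits_{x^*}[Z\le a]\le 2a/D .
\end{equation}
The state $x^*$ is unknown, but every sweep visits it. For $j=0,\ldots,19$, let $i_j$ be the first visit to $x^*$ at or after time $\kappa_{2j}$. Then $i_j<\kappa_{2j+1}$, and hence $\kappa(i_j)\le\kappa_{2j+2}$. The twenty sweeps that start at the times $i_j$ therefore lie in the tour and do not overlap. By the strong Markov property their ranges are independent, each with the law of $Z$ under $\Pr_{x^*}$. Since $R(f)$ is at least as large as each of them, $\E[R(f)]\ge D$, and \eqref{eq: small ball} gives $\Pr[R(f)\le a]\le(2a/D)^{20}$. Integration yields $\E[R(f)^{-18}]\le10(2/D)^{18}$.
\end{proof}

Let $U=\sum_{j<T}\ind_A(X_j)$ and $V=\sum_{j<T}\ind_B(X_j)$ be the numbers of successes and failures in a tour. Both are positive. The analysis will use the normalized quantities
\[
u=\frac U{pt},\qquad v=\frac V{qt},\qquad z=u-v,\qquad s=\|z\|_2,\qquad \rho=\frac{D(g)}t>0 .
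\]
Note that $\E[u]=\E[v]=1$ and $\E[z]=0$.

\begin{lemma}
\label{lem: moments}
For $k\ge2$,
\begin{gather}
\label{eq: uv}
\|u\|_k+\|v\|_k\le C_k,\qquad \|1/u\|_{18}+\|1/v\|_{18}\le C,\\
\label{eq: s rho}
s^2=\sigma^2/t,\qquad s\le C\rho,\qquad t\rho\le b+4\sigma\sqrt t,\\
\label{eq: z}
\E|z|^k\le C_ks^2\rho^{k-2}.
\end{gather}
\end{lemma}

\begin{proof}
For $f\ge0$ the range $R(f)$ is the sum of $f$ over the tour, so \eqref{eq: range mean} becomes
\begin{equation}
\label{eq: D nonneg}
D(f)\le t\pi(f)\le41D(f).
\end{equation}
Together with \eqref{eq: range moments}, this proves \eqref{eq: uv}.

By \eqref{eq: decomposition}, $tz=\sum_{j<T}g(X_j)=M_T$. Hence $t^2s^2=\E[\sum_{j<T}w(X_j)]=t\sigma^2$. Also $t|z|\le R(g)$, which gives $s\le C\rho$. From \eqref{eq: decomposition} and Doob's inequality,
\[
D(g)\le\E[R(g)]\le b+2\E\Bigl[\max_{j\le T}|M_j|\Bigr]\le b+4\sigma\sqrt t .
\]
This establishes \eqref{eq: s rho}.

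Applying \eqref{eq: Rosenthal} to the martingale stopped at $T$, and then \eqref{eq: range moments} and \eqref{eq: D nonneg} to $w$,
\[
\E|M_T|^k\le C_k\bigl(\E[R(w)^{k/2}]+b^{k-2}t\sigma^2\bigr)\le C_k\bigl((t\sigma^2)^{k/2}+b^{k-2}t\sigma^2\bigr).
\]
By \eqref{eq: Dynkin}, $h(x)-h(y)=\E_x[\sum_{j<\tau_y}g(X_j)]\le D(g)$ for all $x,y$, so $b\le t\rho$. Dividing by $t^k$ gives \eqref{eq: z}.
\end{proof}

A bar will denote an average over a group of tours. By convexity, \eqref{eq: uv} also holds for $\bar u$ and $\bar v$.

\section{Estimation of odds and log odds}
\label{part: estimators}

The two parameters are treated together. For a group of tours, let $F=\log(\bar U/\bar V)$ when estimating $\phi$, and $F=\bar U/\bar V$ when estimating $\gamma$. Given $\eps>0$ and $K\in\mathbb N$, the procedure is as follows. Each step uses new tours.

\begin{enumerate}
\item Observe one tour and form the function $f=\ind_A/U-\ind_B/V$. Compute $R(f)$ on a second tour, and set $m=\lceil R(f)/\eps\rceil$.
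\item Observe $m$ tours, and set
\[
\hat s^2=\frac1m\sum_{i=1}^m\left(\frac{U_i}{\bar U}-\frac{V_i}{\bar V}\right)^2,\qquad n=\left\lceil\frac{\hat s^2}{\eps^2}\right\rceil+(K+1)m .
\]
\item Observe $n$ tours, and let $F_n$ be the value of $F$ for this group. With probability $1-m/n$, stop and return $F_n$.
\item Otherwise, draw $J\ge0$ with $\Pr[J=j]=a_j=2\cdot3^{-j-1}$, and observe $2^{J+1}n$ tours. Let $\Delta_J$ be the value of $F$ for this group minus the mean of its values for the two halves of the group. Return
\[
F_n+\frac nm\,\frac{\Delta_J}{a_J}.
\]
\end{enumerate}
The returned value is $\hat\phi$ or $\hat\gamma$. The number $N$ of observed transitions is the same for both.

\begin{theorem}
\label{theo: upper}
There are absolute constants $K$ and $C$ such that, for all $S$, $A$ and $\eps>0$, every irreducible $P$ and every initial state,
\begin{gather}
\label{eq: unbiased}
\E[\hat\phi]=\phi,\qquad\E[\hat\gamma]=\gamma,\\
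\label{eq: variance}
\Var[\hat\phi]\le\eps^2,\qquad\Var[\hat\gamma]/\gamma^2\le\eps^2,
\end{gather}
and the average sample size satisfies \eqref{eq: upper}.
\end{theorem}

Three lemmas are needed, which deal with step~1, step~2 and steps~3--4 respectively. Their constants do not depend on $K$. Let $\beta=1+\rho/\eps$.

\begin{lemma}
\label{lem: pilot}
$\E[m]\le C\beta$ and $\|1/m\|_{18}\le C/\beta$.
\end{lemma}

\begin{proof}
Condition on the first tour, so that $u$, $v$ and $f$ are fixed. With $\delta=1/u-1/v=-z/(uv)$,
\[
tf=g/u+\delta\,\ind_B/q .
\]
Since $D$ is a norm and $D(\ind_B/q)\le t$ by \eqref{eq: D nonneg}, it follows that $|D(f)-\rho/u|\le|\delta|$. Moreover, $\delta=t\pi(f)$ is the expected sum of $f$ over a new tour, so $|\delta|\le41D(f)$ by \eqref{eq: range mean}. Consequently
\[
\frac\rho{42u}\le D(f)\le\frac\rho u+\frac{|z|}{uv}.
\]
Apply Proposition~\ref{prop: range} to the second tour, and average over the first using Lemma~\ref{lem: moments} and H\"older's inequality. This gives $\E[R(f)]\le C\rho$ and $\|1/R(f)\|_{18}\le C/\rho$. The result follows because $\max\{1,R(f)/\eps\}\le m\le1+R(f)/\eps$.
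\end{proof}

\begin{lemma}
\label{lem: variance estimate}
Conditionally on $m$,
\[
|\E[\hat s^2]-s^2|\le C\frac{\rho^2}m,\qquad \|\hat s^2-s^2\|_4\le C\left(\frac{s\rho}{\sqrt m}+\frac{\rho^2}m\right).
\]
\end{lemma}

\begin{proof}
Let $L$ be the average over the $m$ tours of the centred variable
\[
\ell=z^2-s^2-2s^2(u-1)-2\E[zv]\,z .
\]
Lemma~\ref{lem: moments} gives $|\E[zv]|\le Cs$, $\E[\ell^2]\le Cs^2\rho^2$ and $\E[\ell^4]\le Cs^2\rho^6$. Using $2s^2\rho^6/m^3\le s^4\rho^4/m^2+\rho^8/m^4$,
\[
\E[L^4]\le\frac{3\E[\ell^2]^2}{m^2}+\frac{\E[\ell^4]}{m^3}\le C\left(\frac{s^4\rho^4}{m^2}+\frac{\rho^8}{m^4}\right).
\]
It thus suffices to show that $\|\hat s^2-s^2-L\|_4\le C\rho^2/m$.

Since $u_i\bar v-v_i\bar u=z_i\bar v-v_i\bar z$,
\begin{equation}
\label{eq: polynomial}
\bar u^2\bar v^2(\hat s^2-s^2-L)=\overline{z^2}\,\bar v^2-2\,\overline{zv}\,\bar z\,\bar v+\overline{v^2}\,\bar z^2-\bar u^2\bar v^2(s^2+L).
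\end{equation}
After division by $\rho^2$, the right-hand side is a polynomial of fixed degree in
\[
\bar u-1,\quad\bar v-1,\quad\overline{v^2}-\E[v^2],\quad\frac{\bar z}\rho,\quad\frac{\overline{zv}-\E[zv]}\rho,\quad\frac{\overline{z^2}-s^2}{\rho^2}.
\]
By Lemma~\ref{lem: moments}, its coefficients are bounded by absolute constants, and each of the six variables has $L^k$ norm at most $C_k/\sqrt m$. The constant and linear terms cancel by the choice of $L$. Hence \eqref{eq: polynomial} has $L^{36}$ norm at most $C\rho^2/m$. By \eqref{eq: uv}, $\|(\bar u\bar v)^{-2}\|_{9/2}\le C$. H\"older's inequality with $1/36+2/9=1/4$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem: debias}
Conditionally on steps~1 and~2, both estimators are unbiased, the variances of $\hat\phi$ and $\hat\gamma/\gamma$ are at most
\begin{equation}
\label{eq: conditional variance}
\frac{s^2+C\rho^2/m}{n-m},
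\end{equation}
and the expected number of tours used in step~4 is $4m$.
\end{lemma}

\begin{proof}
For a group of $l$ tours, let $G_l$ denote $F-\phi=\log(\bar u/\bar v)$ or $F/\gamma-1=\bar z/\bar v$, according to the parameter being estimated. In either case $G_l=\bar z/\chi$ for some $\chi$ in the closed interval with endpoints $\bar u$ and $\bar v$. Thus
\[
|G_l-\bar z|\le|\bar z|\left(\frac{|\bar u-1|}{\bar u}+\frac{|\bar v-1|}{\bar v}\right).
\]
H\"older's inequality, with three factors in $L^6$, and Lemma~\ref{lem: moments} yield
\begin{equation}
\label{eq: linearization}
\|G_l-\bar z\|_2\le C\rho/l .
\end{equation}
In particular, $\E[G_l]\to0$.

In the case of the odds, let $\Delta_j$ be divided by $\gamma$ for the rest of this proof. The linear terms $\bar z$ cancel in $\Delta_j$, so \eqref{eq: linearization} gives $\|\Delta_j\|_2\le C\rho/(2^jn)$. The correction added in step~4, taken as zero when that step is skipped, therefore has second moment
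\begin{equation}
\label{eq: correction}
\frac nm\sum_{j\ge0}\frac{\E[\Delta_j^2]}{a_j}\le\frac{C\rho^2}{nm}\sum_{j\ge0}\left(\frac34\right)^j\le\frac{C\rho^2}{nm}.
\end{equation}
Its mean is $\sum_j(\E[G_{2^{j+1}n}]-\E[G_{2^jn}])=-\E[G_n]$, which proves unbiasedness. The correction is independent of the tours of step~3, and by \eqref{eq: linearization}
\[
\Var[G_n]\le\left(\frac s{\sqrt n}+\frac{C\rho}n\right)^2\le\left(1+\frac mn\right)\frac{s^2}n+\left(1+\frac nm\right)\frac{C\rho^2}{n^2}\le\frac{s^2}{n-m}+\frac{C\rho^2}{nm}.
\]
Adding \eqref{eq: correction} gives \eqref{eq: conditional variance}. Lastly, $(m/n)\sum_ja_j2^{j+1}n=4m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo: upper}]
Let $Y$ stand for $\hat\phi-\phi$ or $\hat\gamma/\gamma-1$, and put
\[
\omega=\frac{s^2}{\eps^2},\qquad e=\frac{\hat s^2-s^2}{\eps^2},\qquad d=\omega+Km,\qquad\theta=1+\frac{\beta^2}{m^2}.
\]
Then $n-m\ge d+e\ge m$ and $\rho^2/(\eps^2m)\le\theta m$. Lemma~\ref{lem: debias} gives
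\begin{equation}
\label{eq: given m}
\frac{\E[Y^2\mid m]}{\eps^2}\le(\omega+C\theta m)\E\left[\frac1{d+e}\Bigm|m\right].
\end{equation}
Distinguishing the cases $d+e\ge d/2$ and $d+e<d/2$, in the second of which $4e^2>d^2$,
\[
\frac1{d+e}=\frac1d-\frac e{d^2}+\frac{e^2}{d^2(d+e)}\le\frac1d-\frac e{d^2}+\frac{2e^2}{d^3}+\frac{4e^4}{d^4m}.
\]
Since $\omega\le d$ and $m\le d$, Lemma~\ref{lem: variance estimate} shows that $|\E[e]|\le C\theta m$ and $\|e\|_4\le C\theta\sqrt{dm}$, conditionally on $m$. The last expectation in \eqref{eq: given m} is therefore at most $(1+C\theta^4m/d)/d$. Using $\omega/d=1-Km/d$,
\begin{equation}
\label{eq: slack}
\frac{\E[Y^2\mid m]}{\eps^2}\le1-(K-C_0\theta^5)\,\psi(m),\qquad\psi(r)=\frac r{\omega+Kr},
\end{equation}
where $C_0$ is absolute and independent of $K$.

The function $\psi(r)$ is non-decreasing and $\psi(r)/r$ is non-increasing, so
\[
\min\{1,m/\beta\}\le\psi(m)/\psi(\beta)\le\max\{1,m/\beta\}.
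\]
By Jensen's inequality and Lemma~\ref{lem: pilot},
\begin{gather*}
\E[\min\{1,m/\beta\}]\ge\frac1{1+\E[\beta/m]}\ge c_1,\\
\E[\theta^5\max\{1,m/\beta\}]\le32\E\bigl[m/\beta+(\beta/m)^{10}\bigr]\le C_1 .
\end{gather*}
The constants $c_1,C_1>0$ are absolute, because $K$ plays no part in step~1. Averaging \eqref{eq: slack} gives
\[
\E[Y^2]/\eps^2\le1-(Kc_1-C_0C_1)\psi(\beta).
\]
Fix $K=\lceil C_0C_1/c_1\rceil$. Then $\E[Y^2]\le\eps^2$. In particular $Y$ is integrable, and $\E[Y]=0$ by Lemma~\ref{lem: debias}. This proves \eqref{eq: unbiased} and \eqref{eq: variance}.

By the three lemmas, the expected total number of tours is
\[
2+5\E[m]+\E[n]\le3+\omega+C\beta^2\E[1/m]+(K+6)\E[m]\le\omega+C\beta .
\]
Whether a tour is observed is decided before it begins, so Wald's identity gives $\E[N]\le t\omega+Ct\beta$. By \eqref{eq: s rho}, $t\omega=\sigma^2/\eps^2$ and $t\beta\le t+(b+4\sigma\sqrt t)/\eps$. Substituting \eqref{eq: t} yields \eqref{eq: upper}.
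\end{proof}

The only properties of $\ind_A$ and $\ind_B$ used so far are non-negativity and linear independence. Theorem~\ref{theo: upper} therefore holds, with the same proof, for the ratio $\pi(f_1)/\pi(f_2)$ of any two such functions and for its logarithm. Here $U$ and $V$ are the sums of $f_1$ and $f_2$ over a tour, and $g=f_1/\pi(f_1)-f_2/\pi(f_2)$. Taking $f_2=1$ gives an unbiased estimator, with guaranteed relative accuracy, of any stationary probability or of the stationary mean of any non-negative, non-constant function.

\section{Optimality of the average sample size}
\label{part: lower}

The bounds in this section hold at each $P$ separately. They apply even to an estimator designed to stop early for that particular $P$, as long as it guarantees accuracy $\eps$.

\begin{theorem}
\label{theo: lower}
Let an estimator guarantee accuracy $\eps\le1/8$, and let $P$ be irreducible.
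\begin{enumerate}
\item[(a)] If it estimates $\phi$, then $N\ge\max_y\tau_y$ almost surely from every initial state, and \eqref{eq: lower} holds with an absolute constant $c>0$.
\item[(b)] If it estimates $\gamma$, then \eqref{eq: lower} holds with $\thit$ in place of $\tcov$.
\item[(c)] If it is unbiased for all irreducible chains and initial states, then, for either parameter and every $x$,
\begin{equation}
\label{eq: Wolfowitz}
\E_x[N]\ge\sigma^2/\eps^2-\thit .
\end{equation}
\end{enumerate}
\end{theorem}

The proof compares $P$ with other irreducible matrices $Q$, whose associated quantities carry the label $Q$. It uses the standard perturbation identity
\begin{equation}
\label{eq: perturbation}
\pi_Q(f)-\pi(f)=\pi_Q\bigl((Q-P)h_f\bigr),
\end{equation}
obtained by applying $\pi_Q=\pi_QQ$ to Poisson's equation, and the following lemma.

\begin{lemma}
\label{lem: tilt}
Let $\sigma>0$, $0<\lambda\le1/(2b)$ and $Q(x,y)=P(x,y)(1+\lambda\xi(x,y))$. Then $Q$ is an irreducible transition matrix, and $\pi_Q(g)=\lambda\pi_Q(w)$. If in addition $\lambda\sigma\sqrt{\thit}\le1/6$, then $\pi_Q(w)\ge\sigma^2/2$.
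\end{lemma}

\begin{proof}
The rows of $Q$ sum to one, $Q$ has the same support as $P$, and $(Q-P)h=\lambda w$. With \eqref{eq: perturbation}, this proves the first assertions.

Let $f=w/\sigma^2$ and $H=h_f$. By \eqref{eq: nonneg}, the additive constant can be chosen so that $|H|\le\thit/2$. Put $\alpha=\pi_Q(|(Q-P)H|)$, so that $|\pi_Q(f)-1|\le\alpha$ by \eqref{eq: perturbation}. Since $(Q-P)H(x)=\sum_y(Q-P)(x,y)(H(y)-QH(x))$, the Cauchy--Schwarz inequality gives
\[
\alpha^2\le\left(\sum_{x,y:\,P(x,y)>0}\pi_Q(x)\frac{(Q-P)(x,y)^2}{Q(x,y)}\right)\pi_Q\bigl(H^2-(QH)^2\bigr).
\]
The first factor is at most $2\lambda^2\pi_Q(w)\le2\lambda^2\sigma^2(1+\alpha)$. The second is at most $\thit\,\pi_Q(|H-QH|)$. The function $H-QH=f-1-(Q-P)H$ has mean zero under $\pi_Q$, and its negative part is at most $1+|(Q-P)H|$. Hence $\pi_Q(|H-QH|)\le2(1+\alpha)$. It follows that $\alpha/(1+\alpha)\le2\lambda\sigma\sqrt{\thit}\le1/3$, that is, $\alpha\le1/2$.
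\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo: lower}]
Let $\nu=\max_x\E_x[N]$. The bounds on $\nu$ in (a) and (b) are trivial if $\nu=\infty$, so it can be assumed finite when proving them.

\emph{The covering term.} The argument is the one familiar from exact sampling \citep{Propp98}: an unvisited state could be almost absorbing. Fix $y$, and change row $y$ of $P$ so that the chain stays at $y$ with probability $1-\lambda$ and otherwise moves according to $P$. The stationary weight of $y$ relative to the other states is multiplied by $1/\lambda$. As $\lambda\to0$, the odds $\gamma_\lambda$ thus tend to $0$ or $\infty$. The law of the estimate restricted to the event $\{N<\tau_y\}$ does not depend on $\lambda$.

For the log odds, $(\hat\phi-\log\gamma_\lambda)^2\to\infty$, so Fatou's lemma and \eqref{eq: guarantee} force $\Pr_x[N<\tau_y]=0$. This proves the first claim of (a), and $\nu\ge\tcov$. For the odds, $\liminf(\hat\gamma/\gamma_\lambda-1)^2\ge1$, so $\Pr_x[N<\tau_y]\le\eps^2$. Choosing $x,y$ with $\E_x[\tau_y]=\thit$ and using the strong Markov property at $N$ gives $\thit\le\nu+\eps^2\thit$. In both cases,
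\begin{equation}
\label{eq: hit}
1\le\thit\le2\nu .
\end{equation}

\emph{A comparison principle.} Fix an initial state. Let $\tilde\phi$ be $\hat\phi$ or $\log\hat\gamma$, the latter being taken as $-\infty$ if $\hat\gamma\le0$. By Markov's inequality, and because $|\log(1+r)|\le2|r|$ for $|r|\le1/2$, the error of $\tilde\phi$ exceeds $8\eps$ with probability at most $1/16$ under every chain. Let $\mathcal E=\{|\tilde\phi-\phi|\le8\eps\}$, where $\phi$ refers to $P$. If $\mathcal E$ has probability greater than $1/16$ under $Q$, it follows that $|\phi_Q-\phi|\le16\eps\le2$. The smaller of the numbers $p_Q/p$ and $q_Q/q$ is at most $1$, and their quotient is $\exp(\phi_Q-\phi)$. Therefore
\begin{equation}
\label{eq: comparison}
\Pr\nolimits^Q[\mathcal E]>\frac1{16}\quad\Longrightarrow\quad|\pi_Q(g)|=\left|\frac{p_Q}p-\frac{q_Q}q\right|\le\exp(16\eps)-1\le64\eps .
\end{equation}

\emph{The span term.} Choose $y$ with $|h(y)-\pi(h)|\ge b/2$, and let $\lambda=1/(8\nu)\le1/4$. Let $Q$ jump to $y$ with probability $\lambda$ and otherwise move according to $P$. Since $Q\ge(1-\lambda)P$,
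\[
\Pr\nolimits^Q[\mathcal E]\ge\E[(1-\lambda)^N\ind_{\mathcal E}]\ge15/16-\lambda\nu>1/16 .
\]
Applying \eqref{eq: perturbation} and \eqref{eq: nonneg} to $f=Ph-\min h$, which takes values in $[0,b]$, and using \eqref{eq: hit},
\[
|\pi_Q(Ph)-\pi(h)|\le\lambda\spn h_f\le\lambda b\,\thit\le b/4 .
\]
Again by \eqref{eq: perturbation}, $|\pi_Q(g)|=\lambda|h(y)-\pi_Q(Ph)|\ge\lambda b/4$. Hence \eqref{eq: comparison} gives
\begin{equation}
\label{eq: span}
b\le2048\,\eps\nu .
\end{equation}

\emph{The variance term.} Assume from now on that $\sigma>0$, as otherwise nothing remains to be proved. For $Q$ as in Lemma~\ref{lem: tilt}, the likelihood ratio of the stopped experiment is $\Lambda=\prod_{j<N}(1+\lambda\xi(X_j,X_{j+1}))$. It has mean $1$, because $N$ is finite under $Q$. If $\E_x[N]<\infty$, then $\E_x[M_N]=0$ and, by \eqref{eq: nonneg},
\begin{equation}
\label{eq: information}
I=\E_x[M_N^2]=\E_x\Bigl[\sum_{j<N}w(X_j)\Bigr]\le\sigma^2(\E_x[N]+\thit).
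\end{equation}

Take $\lambda=1/(9\sigma\sqrt\nu)$. If $\lambda>1/(2b)$, then $\sigma\sqrt\nu<b$, and \eqref{eq: span} gives $\nu\ge c\sigma^2/\eps^2$. Otherwise Lemma~\ref{lem: tilt} applies in full, since $\lambda\sigma\sqrt{\thit}\le\sqrt2/9<1/6$. From $-\log(1+r)\le-r+r^2$ for $|r|\le1/2$, the Kullback--Leibler divergence satisfies $-\E_x[\log\Lambda]\le\lambda^2I\le1/27$. By Pinsker's inequality, the total variation distance between the two stopped experiments is less than $1/7$. Thus \eqref{eq: comparison} gives $\lambda\sigma^2/2\le64\eps$, and again $\nu\ge c\sigma^2/\eps^2$. Combining the three terms proves (a) and (b).

\emph{Unbiased estimators.} Fix $x$ with $\E_x[N]<\infty$, and let $\lambda\to0$ in Lemma~\ref{lem: tilt}. As $\xi$ is bounded, $-\E_x[\log\Lambda]=\lambda^2I/2+O(\lambda^3)$. The variable $W=\sqrt\Lambda-1-\frac12\log\Lambda$ is non-negative, and $W/\lambda^2\to M_N^2/8$. By Fatou's lemma,
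\begin{equation}
\label{eq: Hellinger}
\E_x[(\sqrt\Lambda-1)^2]=-\E_x[\log\Lambda]-2\E_x[W]\le\lambda^2I/4+o(\lambda^2).
\end{equation}
Let $Y$ be $\hat\phi-\phi$ or $\hat\gamma/\gamma-1$, with $\phi$ and $\gamma$ referring to $P$. Since $p_Q-p=pq\,\pi_Q(g)=pq\lambda\pi_Q(w)$ and $\pi_Q\to\pi$, unbiasedness gives
\[
\E_x[Y(\Lambda-1)]=\lambda\sigma^2+o(\lambda).
\]
The guarantee \eqref{eq: guarantee} under $P$ and $Q$ implies $\|Y(\sqrt\Lambda+1)\|_2\le2\eps+o(1)$. The Cauchy--Schwarz inequality and \eqref{eq: Hellinger} now yield $\sigma^2\le\eps\sqrt I$, and \eqref{eq: Wolfowitz} follows from \eqref{eq: information}.
\end{proof}

Theorems~\ref{theo: upper} and~\ref{theo: lower} together show that, at every chain, $\hat\phi$ minimizes $\max_x\E_x[N]$ up to an absolute factor among all estimators that guarantee accuracy $\eps$. In particular, exact unbiasedness costs at most such a factor.

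Inequality \eqref{eq: Wolfowitz} is the Markov counterpart of Wolfowitz's bound, with $\thit$ accounting for the initial state. For $\sigma>0$ it is thus natural to define the \emph{efficiency} as $\eta(\hat\phi)=\sigma^2/(\Var[\hat\phi]\E[N])$. By Theorem~\ref{theo: upper},
\begin{equation}
\label{eq: efficiency}
\frac1{\eta(\hat\phi)}\le1+C\left(\frac{b\eps}{\sigma^2}+\frac{\eps\sqrt{\tcov}}\sigma+\frac{\eps^2\tcov}{\sigma^2}\right),
\end{equation}
and the same holds for $\hat\gamma$ with its relative variance.

As an example, consider a binary chain that leaves the failure and success states with probabilities $\alpha_0$ and $\alpha_1$. Direct computation gives
\[
b=\frac1{\alpha_0}+\frac1{\alpha_1},\qquad\sigma^2=(2-\alpha_0-\alpha_1)\,b,\qquad\tcov\le b .
\]
When consecutive observations are non-negatively correlated, that is, when $\alpha_0+\alpha_1\le1$, \eqref{eq: efficiency} shows that the efficiency is at least $1-C\eps$. This holds however rare the event and however strong the correlation.

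Each of the other two terms in \eqref{eq: lower} can also dominate. For a deterministic cycle of $2k$ states, with $A$ formed by $k$ consecutive states, $\sigma=0$, $b=2k$ and $\tcov=2k-1$. The optimal sample size has order $k/\eps$, which is the price of ruling out rare jumps. For independent uniform draws from $2k$ states, with $|A|=k$, one has $\sigma^2=b=4$, and the optimal sample size has order $1/\eps^2+k\log k$.

\section{Discussion and further work}
\label{part: disc}

Unbiased estimation with guaranteed accuracy is possible under arbitrary Markov dependence on a known finite set. For the log odds its cost has three parts. The term $\sigma^2/\eps^2$ pays for averaging out random fluctuations, $b/\eps$ for transitions too rare to have been observed, and $\tcov$ for checking that no unseen state holds most of the stationary mass.

Observation of the state is essential. Suppose that $|S|\ge3$ and that only $\ind_A(X_j)$ is recorded. One of the sets $A$, $B$ has at least two states; let $y$ be one of them. If all entries of $P$ are positive, any finite binary record on which the estimator may stop can be produced by a path that avoids $y$. This contradicts Theorem~\ref{theo: lower}(a), whose covering argument is valid for every $\eps$. Hence no finite mean-square error can be guaranteed for the log odds of such hidden chains. On the other hand, a binary chain of known order $k$, with conditional success probabilities in $(0,1)$, is covered by Theorem~\ref{theo: upper} with $S=\{0,1\}^k$.

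Some questions remain. For the odds, the upper and lower bounds differ in the term that does not depend on $\eps$. The gap is at most a factor $1+\log|S|$ \citep{Matthews88}, and it is not settled here whether the full cover time is needed. The estimate $\hat\gamma$ can be negative because of the correction in step~4, so a positive version would be of interest. Finally, the constant $K$ can be computed from the proofs but is large, and no attempt has been made to reduce it or the number of sweeps. Practical use would call for sharper constants. When the observations are known to be independent, the estimators of \citet{Mendo24} remain preferable.

\end{document}
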